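# A Short Proof of Cross-Moment Identification via Stein's Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear structural causal model (SCM) in which a treatment and an outcome share a latent confounder that has one noisy proxy. The main theorem of Kivva, Salehkaleybar and Kiyavash (2023) identifies the ratio of the confounder's effects on the treatment and on the proxy, provided that some moment of the confounder violates the Gaussian recursion. We prove this theorem from one factorization and one leading Taylor term. The proof uses no induction, cumulants, logarithms of characteristic functions, or characterization of the Gaussian law. It gives an explicit formula and needs only first moments of the treatment and proxy noises. When their higher moments exist, the same idea proves the Cross-Moment formula by reading off the leading coefficient of a polynomial.

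## 1 Introduction

If a treatment $D$ and an outcome $Y$ have an unmeasured common cause $U$, regressing $Y$ on $D$ generally gives a biased causal effect. Where experiments are unavailable, a common remedy is to record a proxy $Z$ of $U$, as in Figure 1. Difference-in-differences takes the pre-treatment outcome as the proxy and assumes a common trend. Other methods need a second proxy (Kuroki and Pearl, 2014) or solve an overcomplete independent component analysis problem (Salehkaleybar et al., 2020).

```
   Z <---- (U)
           / \
          v   v
          D -> Y
```

*Figure 1: The single-proxy graph. Only $U$ is unobserved.*

Kivva et al. (2023) showed that one proxy and a few cross moments suffice in a linear SCM with a non-Gaussian confounder. Their main theorem recovers the ratio of the coefficients on $U\to D$ and $U\to Z$, and the causal effect follows from that ratio. Their proof is an induction that expands cross moments binomially and then reassembles the sums. The identifiability statement also follows from the errors-in-variables theorem of Reiersøl (1950). What this paper offers is a simpler argument:

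- We prove the theorem under exactly its stated hypotheses (Theorem 1). The moment condition says that $U$ violates Stein's identity. This violation can be observed through $D$ and through $Z$, and independent noise leaves its leading term unchanged.
- We recover the causal effect without the power-series assumption of Kivva et al., and without finite variances for the noises of the observed variables (Corollary 1).
- We give a separate algebraic proof, a few lines long, of the formula behind their algorithm (Proposition 1).

Section 2 fixes the model, and Section 3 states the results. Section 4 compares the argument with earlier proofs, Section 5 works out two examples, and Section 6 concludes. Complete proofs are in Appendix A.

## 2 Preliminaries and Notations

The linear SCM for Figure 1 is

$$
Z=\alpha_zU+\epsilon_z,\qquad D=\alpha_dU+\epsilon_d,\qquad Y=\beta D+\gamma U+\epsilon_y, \tag{1}
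$$

where $U,\epsilon_z,\epsilon_d,\epsilon_y$ are mutually independent real random variables with mean zero, and $\sigma^2:=\mathbb E[U^2]<\infty$. A product of two independent centered variables is integrable and centered, so

$$
c:=\mathbb E[DZ]=\alpha_d\alpha_z\sigma^2. \tag{2}
$$

We write $f(t)\sim h(t)$ if $f(t)/h(t)\to1$ as the real variable $t$ tends to $0$. Constant random variables count as Gaussian.

### 2.1 Stein's Identity

For a polynomial $p$, define the linear functional

$$
L(p):=\mathbb E[Up(U)]-\sigma^2\,\mathbb E[p'(U)]
$$

whenever the expectations exist. Stein's identity says that $L=0$ for Gaussian $U$ (Stein, 1972). This motivates the definition, although the proof of Theorem 1 does not use it. The values of $L$ on monomials are $\Delta_1:=L(1)=0$ and

$$
\Delta_k:=L(u^{k-1})=\mathbb E[U^k]-(k-1)\sigma^2\,\mathbb E[U^{k-2}],\qquad k\ge2. \tag{3}
$$

In particular, $\Delta_2=0$.

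## 3 Methodology: Factoring Out the Noise

We use the first two assumptions of Kivva et al. (2023). The first is needed only to pass from the ratio $\alpha_d/\alpha_z$ to $\beta$.

**Assumption 1.** The coefficient $\alpha_z$ is nonzero, and $\epsilon_d$ is not almost surely zero.

**Assumption 2.** All moments of $U$ are finite.

Consider the following two functions of a real variable $t$. Both are determined by the distribution of $(D,Z)$:

$$
N(t):=\mathbb E\big[(Z-ict)\,e^{itD}\big],\qquad M(t):=\mathbb E\big[(D-ict)\,e^{itZ}\big].
$$

The first assertion below is Theorem 1 of Kivva et al. The second makes it explicit.

**Theorem 1.** *Let Assumption 2 hold in model (1), and put $\hat U=\sqrt{\alpha_d\alpha_z}\,U$, where the root may be imaginary. If*

$$
\mathbb E[\hat U^n]\ne(n-1)\,\mathbb E[\hat U^{n-2}]\,\mathbb E[\hat U^2] \tag{4}
$$

*for some $n$, then the distribution of $(D,Z)$ determines $\alpha_d/\alpha_z$. The least such $n$ is the unique integer for which $M(t)/t^{n-1}$ has a finite nonzero limit at $0$, and*

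$$
\frac{\alpha_d}{\alpha_z}=\operatorname{sign}(c)\,\lim_{t\to0}\left|\frac{N(t)}{M(t)}\right|^{1/(n-2)}. \tag{5}
$$

For $n=1$, the right side of (4) is read as zero.

The proof is in Appendix A. The idea is that $N$ factors into a Stein expression for $U$ and the characteristic function of $\epsilon_d$. The Taylor coefficients of the first factor are multiples of the $\Delta_k$, so the hypothesis gives its leading term directly. The second factor tends to $1$, however heavy the tails of the noise are.

Once the ratio is known, subtracting that multiple of $Z$ from $D$ removes $U$ and leaves an instrument for the treatment. This is the content of equation (4) of Kivva et al. Taking a bounded function of the instrument avoids second moments.

**Corollary 1.** *Under Assumptions 1 and 2, if $U$ is not Gaussian, then the distribution of $(D,Y,Z)$ determines $r=\alpha_d/\alpha_z$, and*

$$
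\beta=\frac{\mathbb E[Y\arctan(D-rZ)]}{\mathbb E[D\arctan(D-rZ)]}. \tag{6}
$$

### 3.1 The Cross-Moment Algorithm

For $k=3,4,\dots$, the algorithm of Kivva et al. computes

$$
\mathrm{num}_k=\mathbb E[D^{k-1}Z]-(k-1)\,c\,\mathbb E[D^{k-2}],\qquad
\mathrm{den}_k=\mathbb E[Z^{k-1}D]-(k-1)\,c\,\mathbb E[Z^{k-2}].
$$

At the first $k$ with $\mathrm{den}_k\neq0$, it returns the ratio $\operatorname{sign}(c)\,|\mathrm{num}_k/\mathrm{den}_k|^{1/(k-2)}$. These expectations require moments of the noises, a condition that the original proof uses implicitly. Under that condition, polynomials can take the place of exponentials.

**Proposition 1.** *In the setting of Theorem 1, let $n$ be the least integer satisfying (4), and suppose that $\mathbb E|\epsilon_d|^{n-1}$ and $\mathbb E|\epsilon_z|^{n-1}$ are finite. Then*

$$
\mathrm{num}_k=\alpha_z\alpha_d^{k-1}\Delta_k,\qquad \mathrm{den}_k=\alpha_d\alpha_z^{k-1}\Delta_k\qquad(3\le k\le n). \tag{7}
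$$

*Hence the algorithm stops at $k=n$ and returns $\alpha_d/\alpha_z$.*

The reason is that averaging a polynomial over a random shift preserves its leading coefficient, and $L$ vanishes on all the lower terms.

## 4 Related work

**Cross moments.** The theorem, the statistics $\mathrm{num}_k$ and $\mathrm{den}_k$, and the use of $c$ to fix the sign are due to Kivva et al. (2023). Our $N$ and $M$ are generating functions for those statistics, and they remain defined when the statistics do not. Proposition 1 replaces the induction and binomial resummation of the original proof. Theorem 1 also covers noises that the original statement allows but its proof does not reach.

**Cumulants.** Geary (1942) expressed the slope of an errors-in-variables model as a ratio of mixed cumulants. Related formulas for latent confounding appear in Cai et al. (2023), Tramontano et al. (2025), and Nath and Yuan (2026). For the least $n$ in (4), $\Delta_n$ is the $n$th cumulant of $U$, so the quantity we extract is the classical one. The cumulant proof is short once one has established multilinearity, additivity under independence, and the moment–cumulant relation that translates (4). It also needs higher moments of the noises, so it does not give Theorem 1 in full. In that restricted setting, our proof of Proposition 1 uses only independence and linearity of expectation.

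**Characteristic functions.** Reiersøl (1950) characterized identifiability of the slope without moment assumptions, which is more general than the first assertion of Theorem 1. Ben-Moshe (2021) extended this result to several regressors. The shortest earlier route to that assertion that we know is to specialize Ben-Moshe's argument. One takes a complex logarithm of the joint characteristic function on a zero-free neighborhood and removes the noises with a mixed second derivative. One then shows that the result is constant in only one direction unless $U$ is Gaussian, and checks that (4) excludes the Gaussian case. This characterizes the ratio implicitly. Our proof works in one variable, takes no logarithm, differentiates nothing that involves the noises, and uses no fact about the Gaussian law. It applies (4) directly and ends in a formula.

**Borrowed tools.** Testing Stein's identity on $e^{itu}$ is the device of Tikhomirov (1980) in normal approximation. Expectations of the form $\mathbb E[Ze^{itD}]$ are standard in deconvolution from repeated measurements, where the coefficients are known and the latent distribution is sought (Li and Vuong, 1998; Schennach, 2004). Our step is to combine the two and compare leading terms.

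## 5 Examples

In both examples, $\alpha_d\alpha_z\ne0$ and $U=\pm1$ with equal probabilities. Then $\Delta_3=0$ and $\Delta_4=-2$, so $n=4$.

### 5.1 Heavy-tailed noise

Let $\epsilon_d$ and $\epsilon_z$ have the stable characteristic function $e^{-|t|^{3/2}}$. They have mean zero and infinite variance, so even $\mathrm{num}_3$ is undefined. Nevertheless,

$$
N(t)=i\alpha_z\big(\sin(\alpha_dt)-\alpha_dt\cos(\alpha_dt)\big)e^{-|t|^{3/2}}\sim\tfrac i3\,\alpha_z\alpha_d^3\,t^3 .
$$

Likewise $M(t)\sim\frac i3\alpha_d\alpha_z^3t^3$, and (5) returns $\alpha_d/\alpha_z$.

### 5.2 Noise with a shared scale

Let $\epsilon_d=S\eta_d$ and $\epsilon_z=S\eta_z$. Here $U,S,\eta_d,\eta_z$ are independent, $\eta_d$ and $\eta_z$ are standard Gaussian, and $S$ is uniform on $\{1,2\}$. The two noises are now dependent, so this example lies outside (1). They contribute $\operatorname{Var}(S^2)>0$ to the cumulant $\operatorname{cum}(D,D,Z,Z)$, and the mixed logarithmic derivative no longer removes them.

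Our proof of (5) still applies. It uses independence only through (2), the independence of each noise from $U$, and the identities $\mathbb E[\epsilon_z\mid D]=\mathbb E[\epsilon_d\mid Z]=0$.

## 6 Conclusion

The first failure of Stein's identity for the confounder survives the addition of independent noise. It appears in the observed distribution once with weight $\alpha_z\alpha_d^{n-1}$ and once with weight $\alpha_d\alpha_z^{n-1}$. Dividing the two proves the identification theorem and explains the Cross-Moment algorithm. These results concern population quantities, and we have not studied the estimation of (5) from finite samples.

## Appendix A. Technical Proofs

**Theorem 1 (restated).** *Under Assumption 2, if (4) holds for some $n$, then the distribution of $(D,Z)$ determines the least such $n$ through the order of vanishing of $M$, and determines $\alpha_d/\alpha_z$ through (5).*

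*Proof.* The two sides of (4) differ by $(\sqrt{\alpha_d\alpha_z})^n\Delta_n$. So $\alpha_d\alpha_z\ne0$, $\sigma^2>0$, and the least $n$ in (4) is the first index with $\Delta_n\ne0$. In particular, $n\ge3$.

Let $g(t):=\mathbb E[(U-i\sigma^2t)e^{itU}]$. Assumption 2 allows differentiation under the expectation to every order, which gives $g^{(k-1)}(0)=i^{k-1}\Delta_k$ for all $k\ge1$. By Taylor's theorem, $g(t)\sim Kt^{n-1}$ for some $K\ne0$.

By (2), $Z-ict=\alpha_z(U-i\sigma^2\alpha_dt)+\epsilon_z$. The term $\epsilon_z$ contributes nothing to $N$, because it is centered and independent of $D$. Since $\epsilon_d$ is independent of $U$ and $\mathbb E[e^{it\epsilon_d}]\to1$, we obtain the first line below. The second follows by exchanging $D$ and $Z$:

$$
\begin{aligned}
N(t)&=\alpha_z\,g(\alpha_dt)\,\mathbb E[e^{it\epsilon_d}]\sim K\alpha_z\alpha_d^{n-1}t^{n-1},\\
M(t)&=\alpha_d\,g(\alpha_zt)\,\mathbb E[e^{it\epsilon_z}]\sim K\alpha_d\alpha_z^{n-1}t^{n-1}.
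\end{aligned} \tag{8}
$$

Thus $M$ determines $n$, and $N(t)/M(t)\to(\alpha_d/\alpha_z)^{n-2}$. By (2), $\alpha_d/\alpha_z$ has the sign of $c$. This proves (5). ∎

*Remark.* Uniqueness also holds against models that are not assumed to satisfy Assumption 2 or (4). The equalities in (8) need only $\sigma^2<\infty$. Any model (1) with the same distribution of $(D,Z)$ has the same $N$, the same $M$, and the same $c\ne0$. By the equality for $M$, its own function $g$ is asymptotic to a nonzero multiple of $t^{n-1}$. Its ratio is therefore also given by (5).

**Corollary 1 (restated).** *Under Assumptions 1 and 2, if $U$ is not Gaussian, then $r=\alpha_d/\alpha_z$ is identified and $\beta$ is given by (6).*

*Proof.* If every $\Delta_k$ vanished, then by (3) $U$ would have the moments of a centered Gaussian law with variance $\sigma^2$. A Gaussian law is the only distribution with its moments (Billingsley, 1995, Section 30). Hence some $\Delta_k\ne0$, and $\sigma^2>0$. If $c=0$, then (2) and Assumption 1 give $r=0$. Otherwise (4) holds, and Theorem 1 gives $r$.

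The variable $H:=\arctan(D-rZ)=\arctan(\epsilon_d-r\epsilon_z)$ is bounded and independent of $(U,\epsilon_y)$. Therefore $\mathbb E[YH]=\beta\,\mathbb E[DH]$. Since $\epsilon_d$ is centered and independent of $\epsilon_z$,

$$
\mathbb E[DH]=\mathbb E[\epsilon_dH]=\mathbb E\Big[\epsilon_d\big(\arctan(\epsilon_d-r\epsilon_z)-\arctan(-r\epsilon_z)\big)\Big].
$$

The last integrand is nonnegative, and it is positive whenever $\epsilon_d\ne0$. By Assumption 1, $\mathbb E[DH]>0$, and (6) follows. ∎

**Proposition 1 (restated).** *In the setting of Theorem 1, if $\epsilon_d$ and $\epsilon_z$ have finite absolute moments of order $n-1$, then (7) holds and the algorithm returns $\alpha_d/\alpha_z$.*

*Proof.* Fix $3\le k\le n$. The polynomial $p(u):=\mathbb E[(\alpha_du+\epsilon_d)^{k-1}]$ has leading term $\alpha_d^{k-1}u^{k-1}$. By independence and (2),

$$
\mathbb E[D^{k-1}Z]=\alpha_z\,\mathbb E[Up(U)],\qquad (k-1)\,c\,\mathbb E[D^{k-2}]=\alpha_z\sigma^2\,\mathbb E[p'(U)].
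$$

By the minimality of $n$, $L$ vanishes on $1,u,\dots,u^{k-2}$. Hence $\mathrm{num}_k=\alpha_zL(p)=\alpha_z\alpha_d^{k-1}\Delta_k$, and exchanging $D$ and $Z$ gives $\mathrm{den}_k$. The first nonzero denominator is therefore $\mathrm{den}_n$, and $\mathrm{num}_n/\mathrm{den}_n=(\alpha_d/\alpha_z)^{n-2}$. Equation (2) supplies the sign. ∎
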